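# A DIRECT PROOF OF THE LANGEVIN APPROXIMATION FOR FEEDFORWARD NETWORKS OF LEARNING AUTOMATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *Phansalkar and Thathachar showed that their algorithm for networks of parametrised learning automata converges weakly to a Langevin diffusion as the learning parameter tends to zero. A short proof is given under their hypotheses: positive, continuously differentiable action probabilities and bounded i.i.d. perturbations with zero mean and positive variance. The algorithm is placed close to a process which solves the Langevin equation exactly after a small change of measure. The only limit theorem for sums that is used is the one dimensional central limit theorem. Donsker's theorem, tightness and the martingale problem are not needed. It is also proved that the limiting equation has a nonexplosive solution, unique in law.*

## 1 INTRODUCTION:

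The algorithm of [PT92], also studied in [TP95], adds a penalty term and a random perturbation to the REINFORCE rule of [W88]. Its ability to find global maxima rests on Theorem 3.1 of [PT92], which identifies its limit for small step sizes as the Langevin equation. That theorem is obtained there from a general weak convergence theorem of [K84] together with Donsker's theorem.

The hypotheses give a drift which is only continuous and may grow arbitrarily fast. The short continuous mapping argument available for Lipschitz drifts [TTV16] therefore does not apply. The general methods [K84, EK86, KP91] establish tightness, extract a convergent subsequence, show that its limit solves the equation and appeal to uniqueness. Uniqueness and the absence of explosion have to be checked separately, and for a continuous drift the usual tool for uniqueness is Girsanov's theorem.

In this paper Girsanov's theorem is made to give the convergence itself, so that the first three of these steps disappear. The perturbations are matched, block by block, to a Brownian motion. The algorithm is then close to an Itô process with a slightly wrong drift, and the drift is corrected by a density which tends to one. No Gronwall inequality is involved, which is why continuity of the drift is enough.

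The ingredients have earlier sources. Discretised Langevin dynamics with Gaussian noise is compared with the diffusion by a change of measure in [DT12, RRT17]. Central limit couplings for non-Gaussian noise appear in [CYBJ19]. The closest work is [UB23], which combines such a coupling with Girsanov's theorem to obtain rates under Lipschitz-type conditions. The use of a change of measure to make up for a missing Lipschitz condition is developed in [KuS18]. Explosion is excluded below by the time reversal identity of [LZ88]. Its use for this purpose goes back to [T89], and a recent instance for smoother coefficients, including the passage to every starting point, is in [MX26]. The contribution here is the short argument for the full theorem that results from combining these ideas.

## 2 NOTATION:

The network contains finitely many Parametrised Learning Automata (PLAs), each with finitely many actions. The $i^{th}$ PLA has a state vector $u_i$ with components $u_{ij}$, and selects the action $\alpha_i$ with probability $g_i(\alpha_i,u_i)$, independently of the others. All the states together form $u\in\mathbb R^d$, and all the actions form $\alpha$.

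The output of the network is determined by $\alpha$ and a freshly drawn context vector. The environment responds with a reinforcement $r$. After averaging over the context, the law of $r$ given $\alpha$ and the past is a law $\nu_\alpha$ depending on $\alpha$ alone. Nothing else about the network is needed. The probability of $\alpha$ and the function to be maximised are

$$p(\alpha,u)=\prod_i g_i(\alpha_i,u_i),\qquad f(u)=E[r\mid u]=\sum_\alpha p(\alpha,u)\int r\,d\nu_\alpha. \tag{2.1}$$

Each $\nu_\alpha$ has a finite mean, as it must for $f$ to be defined. Hence $f$ is bounded. The pair $(\alpha(k),r(k))$ at instant $k$ is regarded as a fixed function of the current state and a random seed $\theta(k)$, the seeds being i.i.d.

For paths on $[0,T]$ put $\|x\|=\sup_{t\le T}|x(t)|$. A *test function* is a bounded measurable function on the Skorokhod space over $[0,T]$ which is uniformly continuous for $\|\cdot\|$. The Skorokhod distance is at most the uniform distance. So weak convergence to a continuous process on $[0,\infty)$ follows once the expectations of all test functions converge, for every $T$.

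Throughout, $w$ is a standard Brownian motion in $\mathbb R^d$. Girsanov's theorem is used in the following form [KS91, Section 3.5]. For a progressively measurable $e$ with $\int_0^T|e|^2dt<\infty$ a.s., let

$$Z=\exp\Big(\int_0^T e\cdot dw-\frac12\int_0^T|e|^2dt\Big). \tag{2.2}$$

Then $EZ\le1$, with equality if $e$ is bounded. If $EZ=1$, then $w(t)-\int_0^te\,d\tau$ is a Brownian motion on $[0,T]$ under the measure $Z\,dP$.

A standard corollary [KS91, Proposition 5.3.10] is that, for continuous $a$ and $\sigma>0$, all weak solutions on $[0,T]$ of

$$dz=a(z)\,dt+\sigma\,dw,\qquad z(0)=y \tag{2.3}$$

have the same law. Let $W_y$ be the law of $y+\sigma w$, let $E_y$ be its expectation, and put

$$D_T[a]=\exp\Big(\frac1{\sigma^2}\int_0^Ta(x)\cdot dx-\frac1{2\sigma^2}\int_0^T|a(x)|^2dt\Big). \tag{2.4}$$

Thus, whenever $E_yD_T[a]=1$, and in particular for bounded $a$, equation (2.3) has a solution on $[0,T]$ and its law is $D_T[a]\,W_y$. If this holds for all $T$, these laws are consistent and define the solution on $[0,\infty)$.

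## 3 ALGORITHM AND ANALYSIS:

Starting from a fixed $u(0)$, the algorithm of [PT92] is

$$u_{ij}(k+1)=u_{ij}(k)+b\,r(k)\frac{\partial\ln g_i}{\partial u_{ij}}(\alpha_i(k),u_i(k))+b\,h'(u_{ij}(k))+\sqrt b\,s_{ij}(k), \tag{3.1}$$

where

i) for constants $K,L>0$ and a positive integer $n$, the penalty is

$$h(x)=-K\,\big(\max\{|x|-L,0\}\big)^{2n}; \tag{3.2}$$

ii) the $s_{ij}(k)$ are bounded and i.i.d., have mean zero and variance $\sigma^2>0$, and are independent of the seeds;

iii) $b>0$ is the learning parameter.

A bar denotes interpolation to continuous time:

$$\bar u(t)=u(\lfloor t/b\rfloor). \tag{3.3}$$

The dependence on $b$ is left out of the notation.

**Theorem 3.1:** *Assume that*

*i. every $\partial g_i/\partial u_{ij}$ is continuous;*

*ii. every $g_i$ has a positive lower bound on each compact set of states.*

*Then the equation*

$$dz=\nabla V(z)\,dt+\sigma\,dw,\qquad z(0)=u(0), \tag{3.4}$$

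$$V(u)=f(u)+\sum_{i,j}h(u_{ij}), \tag{3.5}$$

*has a weak solution on $[0,\infty)$, unique in law, and $\bar u$ converges weakly to it as $b\to0$.*

**Comment:** This is Theorem 3.1 of [PT92], where the drift in (3.4) is to be read as the gradient of $V$. Lemma 3.2 gives the convergence when the drift is bounded. Lemma 3.3 excludes explosion, which allows the general case to be reduced to the bounded one.

**Lemma 3.2:** *Let $a:\mathbb R^d\to\mathbb R^d$ be bounded and uniformly continuous. For each $b$, let $v(k)$ be a function of the seeds and of $s(0),\dots,s(k-1)$ such that*

$$v(k)=y+b\sum_{l<k}a(v(l))+\sqrt b\sum_{l<k}s(l)+\eta(k), \tag{3.6}$$

*where $\|\bar\eta\|\to0$ in probability as $b\to0$. Then $EF(\bar v)\to EF(z)$ for every test function $F$, where $z$ solves (2.3).*

**Proof:** Group the steps into blocks of $N=\lceil b^{-1/3}\rceil$. A block lasts for a time $\delta=Nb$, and the block containing $t$ starts at $[t]=\delta\lfloor t/\delta\rfloor$. Write $S(k)=\sqrt b\sum_{l<k}s(l)$.

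*Matching the noise.* One coordinate of the increment of $S$ over a block has the form $\sqrt\delta\,\zeta_N$. By the central limit theorem, $\zeta_N$ converges in law to $\zeta\sim\mathcal N(0,\sigma^2)$. Realise these variables by applying their quantile functions to a single uniform variable, so that $\zeta_N\to\zeta$ a.s. Since $E\zeta_N^2=E\zeta^2$, Fatou's lemma applied to $(\zeta_N+\zeta)^2$ gives

$$E(\zeta_N-\zeta)^2=4\sigma^2-E(\zeta_N+\zeta)^2\to0.$$

Take independent copies of $(\sqrt\delta\,\zeta_N,\sqrt\delta\,\zeta)$, one for each block and coordinate, as the increments of $\bar S$ and $\sigma w$. Fill in the individual perturbations and the Brownian path from their conditional laws given these increments. Do all this independently across blocks and coordinates, and independently of the seeds. The law of $v$ is unchanged.

The block increments of $\bar S-\sigma w$ are independent and centred, with mean square $o(\delta)$, and at most $T/\delta$ blocks are completed by time $T$. Kolmogorov's inequality gives

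$$\sup_{t\le T}|\bar S([t])-\sigma w([t])|\to0\quad\text{in probability}. \tag{3.7}$$

Let $\mathcal F_t$ be generated by all the seeds, by $w$ up to time $t$, and by the perturbations of the blocks completed by time $t$. As the blocks are independent, $w$ is a Brownian motion for this filtration. Also $\bar v([t])$ is adapted to it, and hence so is

$$Y(t)=y+\int_0^ta(\bar v([\tau]))\,d\tau+\sigma w(t).$$

*Comparing the paths.* From (3.6) and the definition of $Y$,

$$|\bar v(t)-\bar v([t])|\le\delta\sup|a|+N\sqrt b\,\sup|s|+2\|\bar\eta\|,$$

$$|Y(t)-Y([t])|\le\delta\sup|a|+\sigma|w(t)-w([t])|,$$

$$\bar v([t])-Y([t])=\int_0^{[t]}\{a(\bar v(\tau))-a(\bar v([\tau]))\}\,d\tau+(\bar S-\sigma w+\bar\eta)([t]).$$

In each line the supremum norm over $t\le T$ tends to zero in probability. The first line uses $N\sqrt b\to0$ and the second uses the continuity of $w$. The third uses the first line, the uniform continuity of $a$, and (3.7). Hence $\|\bar v-Y\|\to0$ in probability, and the uniformly bounded adapted process

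$$e(t)=\sigma^{-1}\{a(Y(t))-a(\bar v([t]))\}$$

satisfies $E\int_0^T|e|^2dt\to0$.

*Correcting the drift.* Define $Z$ by (2.2). By the Itô isometry $Z\to1$ in probability. Since $EZ=1$, it follows that $E|1-Z|=2E(1-Z)^+\to0$. Now

$$dY=a(Y)\,dt+\sigma(dw-e\,dt),$$

so $Y$ solves (2.3) exactly under $Z\,dP$. Therefore $EF(z)=E[ZF(Y)]$, and

$$|EF(\bar v)-EF(z)|\le E|F(\bar v)-F(Y)|+\sup|F|\;E|1-Z|\to0.\qquad\blacksquare$$

The function $V$ is continuously differentiable. Since $f$ is bounded, $V(u)\le c-|u|$ for some constant $c$. For $\rho>0$ choose a smooth $\chi_\rho:\mathbb R^d\to[0,1]$ with compact support, equal to one for $|u|\le\rho$, and set

$$V_\rho=\chi_\rho V+(1-\chi_\rho)(c-|u|).$$

Then $V_\rho=V$ for $|u|\le\rho$, $V_\rho\le c-|u|$ everywhere, and $\nabla V_\rho$ is bounded and uniformly continuous. Writing $D_T=D_T[\nabla V]$,

$$D_T=D_T[\nabla V_\rho]\quad\text{a.s. on }\{\|x\|<\rho\}. \tag{3.8}$$

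**Lemma 3.3:** *Under the assumptions of Theorem 3.1, $m_T(y):=E_yD_T$ equals $1$ for all $y$ and $T$.*

**Proof:** The measure $W=\int W_y\,dy$ is invariant under the reversal $\hat x(t)=x(T-t)$, because the Gaussian transition density is symmetric. For smooth $U$, Itô's formula gives

$$e^{2U(x(0))/\sigma^2}D_T[\nabla U]=\exp\frac1{\sigma^2}\Big(U(x(0))+U(x(T))-\frac12\int_0^T\big(|\nabla U|^2+\sigma^2\Delta U\big)(x)\,dt\Big).$$

So the left side is unchanged by reversal, $W$-a.e. This conclusion extends to $U=V_\rho$. Indeed, mollifications of $V_\rho$ converge uniformly together with their gradients, so by the Itô isometry the left sides converge $W$-a.e. along a subsequence. Hence the finite measure

$$Q_\rho=e^{2V_\rho(x(0))/\sigma^2}D_T[\nabla V_\rho]\,W$$

is invariant under reversal.

Under $Q_\rho$, given $x(0)$, the process $B_t(x)=x(t)-x(0)-\int_0^t\nabla V_\rho(x)\,d\tau$ has the law of $\sigma w$. Direct substitution, in which the drift integrals cancel, gives the identity of [LZ88]:

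$$2\{x(t)-x(0)\}=B_t(x)+B_{T-t}(\hat x)-B_T(\hat x).$$

By reversal invariance,

$$\int\|x\|\,dQ_\rho\le\int\Big(|y|+\tfrac32\sigma E\|w\|\Big)e^{2(c-|y|)/\sigma^2}dy=:C,$$

and $C$ is finite and independent of $\rho$. By (3.8), $0\le1-m_T(y)\le E_y\big[D_T[\nabla V_\rho];\,\|x\|\ge\rho\big]$. Thus

$$\int_{|y|<\rho}(1-m_T(y))\,e^{2V(y)/\sigma^2}dy\le Q_\rho(\|x\|\ge\rho)\le C/\rho.$$

Letting $\rho\to\infty$ shows that, for each $T$, $m_T=1$ almost everywhere.

Now let $y$ be arbitrary and $0<\varepsilon<T$. Since $x(\varepsilon)$ has a density under $W_y$, the Markov property of Brownian motion gives

$$m_T(y)=E_y[D_\varepsilon\,m_{T-\varepsilon}(x(\varepsilon))]=E_yD_\varepsilon.$$

As $\varepsilon\to0$, $D_\varepsilon\to1$ a.s., and Fatou's lemma yields $m_T(y)\ge1$. $\blacksquare$

**Proof of Theorem 3.1:** By Lemma 3.3, equation (3.4) has a solution $z$ on $[0,\infty)$, and the law of every solution on $[0,T]$ is $D_TW_{u(0)}$.

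Fix $T$ and $\rho$. Let $v$ start at $u(0)$ and use the same seeds and perturbations as $u$. It is updated by (3.1) when $|v(k)|<\rho$, and by adding $b\nabla V_\rho(v(k))+\sqrt b\,s(k)$ otherwise. With $\alpha(k)$ and $r(k)$ now generated from $v(k)$, put

$$\gamma(k)=1_{\{|v(k)|<\rho\}}\,r(k)\,\nabla\ln p(\alpha(k),v(k)).$$

Let $E^k$ denote expectation given the seeds and perturbations before instant $k$. From (2.1) and $p\nabla\ln p=\nabla p$,

$$E^k\gamma(k)=1_{\{|v(k)|<\rho\}}\nabla f(v(k)).$$

So $v$ satisfies (3.6) with $a=\nabla V_\rho$ and $\eta(k)=b\sum_{l<k}\{\gamma(l)-E^l\gamma(l)\}$.

Assumptions i and ii give $|\gamma(k)|\le C_\rho|r(k)|$ for a constant $C_\rho$. Split $\gamma(k)$ according to whether $|r(k)|\le\lambda$ or not, and centre each part. Doob's $L^2$ inequality for the first part and the triangle inequality for the second give

$$E\|\bar\eta\|\le2C_\rho\lambda\sqrt{Tb}+2C_\rho T\max_\alpha\int_{|r|>\lambda}|r|\,d\nu_\alpha.$$

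With $\lambda=b^{-1/4}$ this tends to zero, so Lemma 3.2 applies to $v$.

Let $F$ be a test function and let $\varphi(x)=\min\{1,(\rho-\|x\|)^+\}$. The sequences $u$ and $v$ agree up to and including their first exit from $\{|u|<\rho\}$. Hence, by Lemma 3.2 and (3.8),

$$E(F\varphi)(\bar u)=E(F\varphi)(\bar v)\to E(F\varphi)(z).$$

Applying this to $F$ and to the constant $1$ gives

$$\limsup_{b\to0}|EF(\bar u)-EF(z)|\le2\sup|F|\;E[1-\varphi(z)].$$

The right side tends to zero as $\rho\to\infty$. $\blacksquare$

The link with global optimisation is classical [APZ85], and it too needs no further smoothness. By (3.8), the measure $e^{2V(x(0))/\sigma^2}D_TW$ agrees with $Q_\rho$ on $\{\|x\|<\rho\}$ for every $\rho$, so it is invariant under reversal. Its marginals at times $0$ and $T$ are therefore equal. By Lemma 3.3 this means that the probability measure $\pi_\sigma\propto e^{2V/\sigma^2}du$ is invariant for (3.4).

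Doob's theorem (see [KuS14]) states that a stochastically continuous Markov process on $\mathbb R^d$, with an invariant probability and with mutually equivalent transition probabilities at some positive time, converges to that probability in total variation from every starting point. It applies here, since $D_T>0$ makes each transition probability equivalent to Lebesgue measure.

Let $V^*=\max V$ and $\varepsilon>0$. For $\sigma\le1$,

$$\pi_\sigma(V\le V^*-\varepsilon)\le\frac{e^{-2\varepsilon(\sigma^{-2}-1)}\int e^{2(V-V^*)}du}{e^{-\varepsilon/\sigma^2}\,\mathrm{vol}\{V>V^*-\varepsilon/2\}},$$

which tends to zero with $\sigma$. As $\{V\le V^*-\varepsilon\}$ is closed, Theorem 3.1 gives

$$\lim_{\sigma\to0}\ \limsup_{t\to\infty}\ \limsup_{b\to0}\ \mathrm{Prob}\{V(\bar u(t))\le V^*-\varepsilon\}=0. \tag{3.9}$$

Finally, $f\ge V$ everywhere, with equality on the set where all $|u_{ij}|\le L$. Outside the event in (3.9), therefore, $f(\bar u(t))$ exceeds the maximum of $f$ over that set less $\varepsilon$.

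## 4 EXAMPLES:

The simulations of [PT92] use $g_i(j,u_i)=\exp(u_{ij})/\sum_l\exp(u_{il})$. These functions are positive and smooth, so Theorem 3.1 covers them, and the drift is locally Lipschitz.

The hypotheses also allow much less regular drifts. Take a single PLA with two actions and one real parameter. Let $r=1$ for the first action and $r=0$ for the second, and let

$$f(u)=g(1,u)=\tfrac12+\tfrac14\sin\big(|u|^{3/2}+u^{2n+2}\big). \tag{4.1}$$

Assumptions i and ii hold. As $u\downarrow0$, $V'(u)\sim\frac38\sqrt u$, so $\dot u=V'(u)$ has more than one solution starting at zero. Thus a driving path need not determine the solution, as the continuous mapping argument for Lipschitz drifts requires.

Also, $uV'(u)$ is positive and of order $u^{2n+2}$ along a sequence tending to infinity. So the usual nonexplosion condition $uV'(u)\le\text{const}\,(1+u^2)$ fails in spite of the penalty. Lemmas 3.2 and 3.3 deal with these two difficulties in turn.

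## 5 CONCLUSIONS:

The Langevin approximation for networks of PLAs has been derived, under its original hypotheses, from the scalar central limit theorem, maximal inequalities and basic Itô calculus including Girsanov's theorem. Convergence comes from one coupling and one change of measure, and the gradient form of the drift is needed only to exclude explosion. No rate of convergence is claimed, and the limits in (3.9) are taken in the order shown.

## 6 REFERENCES:

[APZ85] F. Aluffi-Pentini, V. Parisi and F. Zirilli, Global optimization and stochastic differential equations, *J. Optim. Theory Appl.* 47 (1985), 1–16.

[CYBJ19] X. Cheng, D. Yin, P. L. Bartlett and M. I. Jordan, Stochastic gradient and Langevin processes, arXiv:1907.03215.

[DT12] A. S. Dalalyan and A. B. Tsybakov, Sparse regression learning by aggregation and Langevin Monte-Carlo, *J. Comput. System Sci.* 78 (2012), 1423–1443.

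[EK86] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[K84] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.

[KP91] T. G. Kurtz and P. Protter, Weak limit theorems for stochastic integrals and stochastic differential equations, *Ann. Probab.* 19 (1991), 1035–1070.

[KS91] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

[KuS14] A. Kulik and M. Scheutzow, A coupling approach to Doob's theorem, arXiv:1407.8353.

[KuS18] A. Kulik and M. Scheutzow, Well-posedness, stability, and sensitivities for stochastic delay equations: a generalized coupling approach, arXiv:1808.06050.

[LZ88] T. J. Lyons and W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, *Astérisque* 157–158 (1988), 249–271.

[MX26] A. Mijatović and H. Xie, Tempered Langevin diffusions with polynomial-tailed targets: explosions, moment thresholds and ergodicity, arXiv:2610.30024.

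[PT92] V. V. Phansalkar and M. A. L. Thathachar, Global convergence of feedforward networks of learning automata, *Proc. International Joint Conference on Neural Networks*, 1992.

[RRT17] M. Raginsky, A. Rakhlin and M. Telgarsky, Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis, arXiv:1702.03849.

[T89] M. Takeda, On a martingale method for symmetric diffusion processes and its applications, *Osaka J. Math.* 26 (1989), 605–623.

[TP95] M. A. L. Thathachar and V. V. Phansalkar, Learning the global maximum with parameterized learning automata, *IEEE Trans. Neural Networks* 6 (1995), 398–406.

[TTV16] Y. W. Teh, A. H. Thiéry and S. J. Vollmer, Consistency and fluctuations for stochastic gradient Langevin dynamics, *J. Mach. Learn. Res.* 17 (2016); arXiv:1409.0578.

[UB23] A. Ustimenko and A. Beznosikov, Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting, arXiv:2310.06081.

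[W88] R. J. Williams, Toward a theory of reinforcement-learning connectionist systems, Technical Report NU-CCS-88-3, Northeastern University, 1988.
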